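\documentclass[a4paper,11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=2.4cm]{geometry}
\numberwithin{equation}{section}
\def\E{\mathbb E}
\def\P{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumption}{Assumption A}
\allowdisplaybreaks

\begin{document}

\title[Worst-case errors of limited gap reusability]{Worst-case errors of the limited gap reusability\\ approximation for unsignalized intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abhishek, Boon and Mandjes compute the capacity of a minor road under the assumption that the unused part of a critical gap benefits at most one follower. When this assumption fails, they propose the outcome as an accurate lower bound. We study how wrong it can be, for Poisson traffic on the major road and critical gaps that are stochastically non-increasing in the attempt number.
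First, if the assumption is violated by at most $L$ times the smallest merging time, with $L$ an integer, then the true capacity is at most $1+L/4$ times the computed one. If the method is refined to keep track of $m\le L$ predecessors, the factor becomes $1+(L+1-m)m^m/(m+1)^{m+1}$. All these constants are sharp.
Secondly, the computed capacity is a lower bound for consistent drivers without impatience, but not in general. The worst factor by which it overestimates lies between $e/(e-1)$ and $2$, and one explicit correction term turns it into a true lower bound.
Thirdly, without limited reusability, computing the exact capacity is \#P-hard, even for consistent drivers with two distinct critical gaps and an unrestricted number of merging times.
\end{abstract}
\maketitle

\section{Introduction}

At a priority intersection, a driver on the minor road waits until the time to the next major-road vehicle is at least his \emph{critical gap}. He needs only part of that interval, his \emph{merging time}, and the drivers behind him profit from the rest. This reuse has a strong effect on the \emph{capacity}, the long-run departure rate from a permanent queue on the minor road.

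Capacity formulas have a long history. Tanner \cite{tanner} treated constant critical gaps, Catchpole and Plank \cite{cp} allowed for differences between drivers, and Heidemann and Wegmann \cite{hw} brought most of the classical variants into one queueing model. Abhishek, Boon and Mandjes \cite{abm} then combined gap reuse with driver profiles, random critical gaps and impatience. In their analysis a driver inherits the unused part of his immediate predecessor's critical gap, and nothing from earlier drivers. This is exact under their \emph{limited gap reusability assumption}, which excludes, for example, a truck leaving so much room that two cars can follow it.

For models outside this assumption, two assertions are made in \cite[Remarks 2 and 3, Example 2]{abm}. One is that the computed capacity remains very accurate, with errors below one percent in all experiments. The other is that it is a lower bound, since some usable time is thrown away. To our knowledge, neither a proof of these assertions nor any error bound has appeared. There is reason for caution: it was observed in \cite{abmn1,abmn2} that additional major-road traffic can \emph{help} drivers who become impatient or resample their critical gaps.

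In this paper we examine both assertions, as well as the obvious refinement in which a driver inherits from his last $m$ predecessors. Let $C$ be the true capacity and $C_m$ the capacity computed in this way, so that $C_1$ is the value from \cite{abm}. Let $L$ be the amount by which limited reusability is violated, in units of the smallest merging time and rounded up. The major road carries Poisson traffic, and critical gaps are stochastically non-increasing in the attempt number. Our contributions are as follows.
\begin{itemize}
\item First, we find the exact worst-case underestimation (Theorem \ref{thm1}). Over all models with a given $L$,
\[
\sup \frac{C}{C_m}=1+(L+1-m)^+\frac{m^m}{(m+1)^{m+1}}.
\]
For the method of \cite{abm} this equals $1+L/4$. No fixed $m$ has a bounded error, and for $L\le35$ a uniform guarantee of one percent requires keeping every predecessor that can matter.
\item Secondly, we prove that $C_m\le C$ for consistent drivers without impatience, and disprove it in general. For every $m$, the supremum of $C_m/C$ lies between $e/(e-1)\approx1.58$ and $2$ (Theorem \ref{thm2}). Adding the mean discarded time to the mean service time restores the lower bound, and no smaller multiple of that time does.
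\item Thirdly, once limited reusability is dropped, computing $C$ exactly is \#P-hard when the number of profiles is part of the input (Theorem \ref{thm3}).
\end{itemize}
We compare the exact and the approximate Markov chain through a bias function. This is a standard technique, developed for queueing systems by van Dijk \cite{vandijk}. The work specific to our problem consists of the estimates for this function, the sharp bound on the discarded time, a comparison that uses a random threshold, and the extremal examples.

Section \ref{sec:model} describes the model and its approximations, and Section \ref{sec:service} derives an identity for the error. The three theorems are proved in Section \ref{sec:cap}. Section \ref{sec:num} contains examples with moderate parameters, in one of which the error is almost ten percent, and Section \ref{sec:disc} concludes.

\section{Model description}\label{sec:model}

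Major-road vehicles form a Poisson process of rate $q>0$. Unless stated otherwise, time is scaled so that $q=1$. The queue on the minor road never empties. Its drivers independently have profile $r\in\{1,\dots,R\}$ with probability $p_r>0$. A driver of profile $r$ has merging time $\Delta_r>0$. At his $i$-th attempt he independently draws a critical gap $T_{(i,r)}\ge\Delta_r$ from a distribution with finite support. If the time until the next major-road vehicle is at least $T_{(i,r)}$, he starts to merge and departs $\Delta_r$ time units later, at which moment the next driver makes his first attempt. Otherwise he tries again when that vehicle has passed. This is the model of \cite{abm}, without the truncation of the number of attempts that is used there for computational purposes.

\begin{assumption}
For all $i$ and $r$, the variable $T_{(i+1,r)}$ is stochastically no larger than $T_{(i,r)}$.
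\end{assumption}

Assumption A is in force throughout. It expresses impatience in the sense of \cite{abm}, covers all examples given there, and allows the distribution to be the same at every attempt. We call the drivers \emph{consistent} if each $T_{(i,r)}$ is a constant $T_r$ that does not depend on $i$. Thus consistent drivers are never impatient in our terminology.

Write $T$ and $\Delta$ for the first critical gap and the merging time of a driver with a random profile. Put $\delta=\min_r\Delta_r$, and let $a$ be the smallest possible value of $T$. Let $u^*$ and $\bar u$ be the largest possible values of $T_{(i,r)}$ and $T_{(i,r)}-\Delta_r$, respectively. By Assumption A, both are attained for $i=1$. The \emph{reuse depth} of the model is
\[
L=\big\lceil(\bar u-a)^+/\delta\big\rceil .
\]
By \cite[Remark 3]{abm}, the limited gap reusability assumption is equivalent to $L=0$.

We say that a driver is \emph{served from lag $y$} if, at his first attempt, the major road is known to be clear for $y$ time units and carries a fresh Poisson stream afterwards. Let $t_n$ be the departure epoch of driver $n$, with $t_0=0$, and let $G_n=t_n-t_{n-1}$ be his service time. If he accepts with critical gap $H_n$ and has merging time $\Delta^{(n)}$, then this critical gap expires at
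\[
v_n=t_n-\Delta^{(n)}+H_n .
\]
The first $n$ drivers have inspected the major road up to $\max_{j\le n}v_j$ and no further. By the strong Markov property, driver $n+1$ is therefore served from the lag
\[
Y_n=\max_{j\le n}v_j-t_n .
\]
We call this the \emph{exact model}. In the \emph{memory-$m$ model}, for an integer $m\ge1$, driver $n+1$ is instead served from the lag
\[
Y_n=\max_{n-m<j\le n}v_j-t_n .
\]
So at the $n$-th departure a clear interval of length
\begin{equation}\label{eq:D}
D_n=\Big(v_{n-m}-\max_{n-m<j\le n}v_j\Big)^+
\end{equation}
is discarded, and filled with fresh traffic. For $m=1$ we have $Y_n=H_n-\Delta^{(n)}$. This is the lag given to a queueing driver in \cite[Theorem 1 and Lemma 1]{abm}, with the maximum operators in that lemma retained, as recommended there.

Let $g$ and $g_m$ be the stationary mean service times in the two models, and $d_m$ the stationary mean of $D_n$; their existence is shown below. We compare
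\[
C=\frac1g,\qquad C_m=\frac1{g_m},\qquad \underline C_m=\frac1{g_m+d_m}.
\]
Note that $d_1=\E(Y-T)^+$, with $Y$ the stationary lag of the memory-$1$ model and $T$ independent of it. Hence $\underline C_1$ needs no more information than $C_1$.

\section{Service-time analysis}\label{sec:service}

The aim of this section is to express $g_m-g$ in terms of the value of clear time in the exact model, and to estimate that value. We write $x\vee y=\max\{x,y\}$, and $\E_y$ for expectation when the initial lag is $y$.

\subsection{Preliminaries}

Consider one driver served from lag $y$. The next major-road vehicle arrives after $X=y+\tau$, with $\tau$ standard exponential. Let $S$ be the critical gap with which he would eventually accept if his first attempt failed. It is determined by his later attempts, so $X$ is independent of $(\Delta,T,S)$, and $S$ is independent of $T$ given the profile. Let $F$ be his number of failed attempts. The time known to be clear when he starts to merge is
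\[
Z=\begin{cases}S&\text{if }X<T,\\ y\vee T&\text{if }X\ge T,\end{cases}
\]
and at his departure it is $Y^+=Z-\Delta$. The exact model has $Y_n=Y_n^+$, and the memory-$m$ model has $Y_n=Y_n^+-D_n$. Finally, let $A(s)=e^s-1-s$, which is Adams' mean delay \cite{adams} for a constant critical gap $s$.

\begin{lemma}\label{lem:one}
For every $y\ge0$,
\begin{gather}
\E_yF=\E[e^S;X<T],\qquad \E_yG=\E\Delta+\E[X+A(S);X<T],\label{eq:FG}\\
\E_y[G+Y^+]=y+\E_yF,\qquad \E_ye^Z=e^y+\E_yF.\label{eq:bal}
\end{gather}
For consistent drivers, $Z=y\vee T$ and $\E_yF=\E(e^T-e^y)^+$.
\end{lemma}

\begin{proof}
Fix the profile. For $i\ge2$ let $T_i$ be the critical gap and $\tau_i$ the standard exponential gap offered at attempt $i$. Let $I$ be the first $i\ge2$ with $\tau_i\ge T_i$, so that $S=T_I$. We have $\E[e^{T_i};I=i]=\P(I\ge i)$ and
\[
\E[\tau_i;I>i]=\P(I\ge i)\,\E[e^{-T_i}A(T_i)]=\E[A(T_i);I=i].
\]
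Summing over $i\ge2$ gives $\E[I-1]=\E e^S$, and shows that the later failed attempts take mean time $\E A(S)$. This proves \eqref{eq:FG}. Consequently,
\[
\E_y[G+Y^+]=\E[X+e^S-1;X<T]+\E[y\vee T;X\ge T]
=\E_yF-\P(X<T)+\E\min\{X,y\vee T\}.
\]
The last term equals $y+\E\min\{\tau,(T-y)^+\}=y+\P(X<T)$, which gives the first identity in \eqref{eq:bal}. The second follows from $\P(X\ge T\mid T)=e^{y-(y\vee T)}$. For the final statement put $S=T$.
\end{proof}

The exact model is a Markov chain with state $Y_n$, and the memory-$m$ model is one with state $((v_j-t_n)^+)_{n-m<j\le n}$. In both, the coordinates stay in $[0,u^*-\delta]$ once they are there. Choose a profile $r^*$ with $\P(T_{(1,r^*)}=u^*)>0$. From any such state, the next driver has profile $r^*$ and fails his first attempt with probability at least
\begin{equation}\label{eq:doeblin}
\varepsilon=p_{r^*}\,\P(T_{(1,r^*)}=u^*)\,(1-e^{-\delta})>0 .
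\end{equation}
Given this event, the law of the new state does not depend on the old one. This is Doeblin's condition. Hence each chain has a unique stationary distribution, and is within total variation distance $(1-\varepsilon)^n$ of it after $n$ steps. Taking stationary expectations in \eqref{eq:bal}, we obtain
\begin{equation}\label{eq:EF}
\E F=g\ \text{ in the exact model},\qquad \E F=g_m+d_m\ \text{ in the memory-$m$ model}.
\end{equation}

\subsection{The value of a lag}

In the exact model define
\[
U(y)=\lim_{n\to\infty}(\E_yt_n-ng)-y,\qquad y\ge0 .
\]
The function $\E_yG$ is bounded, and the lag enters $[0,u^*-\delta]$ within $\lceil y/\delta\rceil$ steps. Therefore $\sum_n|\E_yG_n-g|=O(1+y)$, so the limit exists and $U(y)=O(1+y)$. Conditioning on the first service and using \eqref{eq:bal} gives
\begin{equation}\label{eq:poisson}
g+U(y)=\E_yF+\E_yU(Y^+).
\end{equation}
Now integrate \eqref{eq:poisson} against the stationary lag distribution of the \emph{memory-$m$} model. Writing $(Y,D)$ for a stationary copy of $(Y_n,D_n)$ in that model and using \eqref{eq:EF}, we arrive at the error identity
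\begin{equation}\label{eq:error}
g_m+d_m-g=\E\big[U(Y)-U(Y+D)\big].
\end{equation}
To estimate its right-hand side we need the following monotonicity property.

\begin{lemma}\label{lem:mono}
Fix a realization of the major-road traffic. The drivers can be constructed so that every departure epoch is a non-decreasing function of the epoch at which the first driver starts.
\end{lemma}

\begin{proof}
Give each driver a profile, and attach an independent uniform variable to each pair consisting of a driver and a major-road gap. If a driver of profile $r$ makes his $i$-th attempt in that gap, let him use the corresponding quantile of $T_{(i,r)}$. By Assumption A this quantile is non-increasing in $i$.

Compare one driver starting at $s$ with the same driver starting at $s'\ge s$, and consider the gap in which the late copy accepts. If the early copy has not accepted an earlier gap, he makes an attempt in this one, no later than the late copy and with an attempt number at least as large. He therefore accepts too. So the departure epoch of one driver is monotone in his starting epoch, and induction completes the proof.
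\end{proof}

\begin{lemma}\label{lem:U}
For all $y,d\ge0$,
\begin{align}
0\le U(y)-U(y+d)&\le e^{y+d}-e^y,\label{eq:Ua}\\
U(y)-U(y+d)&\le g\,\lceil d/\delta\rceil.\label{eq:Ub}
\end{align}
For consistent drivers, in addition, $U(y)-U(y+d)\ge d$.
\end{lemma}

\begin{proof}
Suppose that the road is clear on $(0,y+d]$ and Poisson afterwards. By Lemma \ref{lem:mono}, postponing the start from $0$ to $d$ gives $\E_{y+d}t_n\le d+\E_yt_n$. Hence $U(y+d)\le U(y)$.

Next, start from lag $y$ and postpone the start to the first epoch $\sigma$ at which the road is clear for $y+d$ time units. Since $\sigma+y+d$ is a stopping time, $\E_yt_n\le\E\sigma+\E_{y+d}t_n$. The variable $\sigma$ is the service time of a fictitious driver with $T=S=y+d$ and $\Delta=0$. The proof of Lemma \ref{lem:one} applies to him and gives $\E\sigma=e^{y+d}-e^y-d$. This proves \eqref{eq:Ua}.

Now let $n+1$ drivers start from lag $y+\delta$. The first departs no earlier than $\delta$. The other $n$ finish no later if they are allowed to start at time $\delta$, so
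\[
\E_{y+\delta}t_{n+1}\ge\delta+\E_yt_n .
\]
Subtracting $ng$ and passing to the limit gives $U(y)-U(y+\delta)\le g$. Iteration and monotonicity of $U$ yield \eqref{eq:Ub}.

Finally, a consistent driver starts to merge at the first epoch $s$, from his starting epoch onwards, for which $(s,s+T_r)$ contains no major-road vehicle. Deleting the vehicles in $(y,y+d]$ thus delays nobody. Hence $\E_{y+d}t_n\le\E_yt_n$, which is the last claim.
\end{proof}

\section{Capacity}\label{sec:cap}

In this section we bound the error of $C_m$ in both directions, and then turn to the cost of computing $C$ exactly.

\subsection{Underestimation}

Define
\[
\kappa_m=\max_{0\le p\le1}p(1-p)^m=\frac{m^m}{(m+1)^{m+1}},\qquad \gamma_{L,m}=(L+1-m)^+\kappa_m .
\]
In particular $\gamma_{L,1}=L/4$.

\begin{theorem}\label{thm1}
Let $m\ge1$ and $L\ge0$ be integers. Every model of reuse depth $L$ that satisfies Assumption A obeys
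\begin{equation}\label{eq:main}
\underline C_m\le C\le(1+\gamma_{L,m})\,\underline C_m\le(1+\gamma_{L,m})\,C_m .
\end{equation}
If the drivers are consistent, then also $C_m\le C$. The supremum of $C/C_m$ over these models equals $1+\gamma_{L,m}$, already for two consistent profiles with a common merging time.
\end{theorem}

\begin{proof}
By \eqref{eq:error} and Lemma \ref{lem:U},
\[
0\le g_m+d_m-g\le g\,\E\lceil D/\delta\rceil .
\]
Lemma \ref{lem:D} below bounds the last expectation by $\gamma_{L,m}$, which proves \eqref{eq:main}. For consistent drivers the right-hand side of \eqref{eq:error} is at least $d_m$, so $g_m\ge g$. If $L<m$, then Lemma \ref{lem:D} gives $D=0$, and so $C=C_m$. For $L\ge m$, sharpness is Lemma \ref{lem:sharp}.
\end{proof}

We now supply the two lemmas.

\begin{lemma}\label{lem:D}
In the stationary memory-$m$ model, $\E\lceil D/\delta\rceil\le\gamma_{L,m}$.
\end{lemma}

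\begin{proof}
We first show that the accepted critical gap $H$ is stochastically no larger than $T$. Condition on the lag $y$, the profile $r$ and the number $i$ of the successful attempt. Then $H$ has the law of $T_{(i,r)}$ reweighted by $e^{-(t-y)^+}$ if $i=1$, and by $e^{-t}$ otherwise. A non-increasing weight can only make a law stochastically smaller. By Assumption A, the conditional law of $H$ is thus dominated by that of $T_{(1,r)}$. Averaging proves the claim, because the profile is independent of the lag.

Number $m+1$ consecutive drivers $0,\dots,m$, and take $D=D_m$. The first critical gaps $T^{(1)},\dots,T^{(m)}$ of drivers $1,\dots,m$ are independent copies of $T$, independent of $H_0$. Put
\[
h=H_0-\Delta^{(0)}\le a+L\delta,\qquad B=\max_{1\le j\le m}\big(T^{(j)}+(j-1)\delta\big)\ge a+(m-1)\delta .
\]
Suppose that $D>0$. The lag of each driver $j\in\{1,\dots,m\}$ extends at least to $v_0$. Had he failed his first attempt, we would have $v_j>v_0$, and so $D=0$ by \eqref{eq:D}. Therefore $v_j=t_{j-1}+T^{(j)}\ge t_0+(j-1)\delta+T^{(j)}$. As $v_0=t_0+h$, it follows that $D\le h-B$.

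The open interval $(B,h+\delta)$ then has length at least $D+\delta$, and contains at least $\lceil D/\delta\rceil$ of the points $x_k=a+k\delta$, $k\in\mathbb Z$. Every such point has $m\le k\le L$ and satisfies $\max_jT^{(j)}<x_k<H_0$. Hence
\[
\E\lceil D/\delta\rceil\le\sum_{k=m}^L\P(H_0>x_k)\,\P(T<x_k)^m
\le\sum_{k=m}^L\P(T>x_k)\,\P(T<x_k)^m\le\gamma_{L,m}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $L\ge m$. Take consistent drivers with merging time $\delta$, whose critical gap is $a+(L+1)\delta$ with probability $1/(m+1)$, and $a\ge\delta$ otherwise. This model has reuse depth $L$, and $C/C_m\to1+\gamma_{L,m}$ as $\delta\to0$ and $a\to\infty$.
\end{lemma}

\begin{proof}
Here $\bar u-a=L\delta$. Write $\gamma=\gamma_{L,m}$. If driver $0$ has the large critical gap and drivers $1,\dots,m$ have the small one, then $D_m=(L+1-m)\delta$. In all other cases $D_m=0$. Thus $d_m=\gamma\delta$.

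For consistent drivers, $Y^+=y+(T-y)^+-\delta$. So, with $Y$ the stationary lag and $T$ independent of it, $\E(T-Y)^+$ equals $\delta$ in the exact model and $(1+\gamma)\delta$ in the memory-$m$ model. All stationary lags and all critical gaps lie in $[a-\delta,a+(L+1)\delta]$. From $\E F=\E(e^T-e^Y)^+$, the mean value theorem and \eqref{eq:EF}, we get
\[
g\le\delta e^{a+(L+1)\delta},\qquad g_m\ge(1+\gamma)\delta e^{a-\delta}-\gamma\delta .
\]
Hence $g_m/g\ge(1+\gamma)e^{-(L+2)\delta}-\gamma e^{-a}$. The matching upper bound is \eqref{eq:main}.
\end{proof}

\begin{remark}
Since $\kappa_m>1/(e(m+1))$, a guarantee $C\le(1+\eta)C_m$ for all models of reuse depth $L$ requires
\[
m+1\ge\frac{L+2}{1+e\eta}.
\]
Memory $L+1$ is already exact, so for small $\eta$ almost nothing can be saved. In particular, for $m\le L\le35$ we have $\gamma_{L,m}>1/(36e)>0.01$.
\end{remark}

\subsection{Overestimation}

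Discarding clear time inserts additional major-road vehicles. For an impatient driver such a vehicle can be useful, because it starts a new attempt with a smaller critical gap. The next theorem shows that this effect can dominate, but only by a bounded factor, whatever the reuse depth.

\begin{theorem}\label{thm2}
For every $m\ge1$, with the supremum taken over all models that satisfy Assumption A,
\[
\frac e{e-1}\le\sup\frac{C_m}{C}\le2 .
\]
Moreover, for every $c\in[0,1)$ there is such a model with $1/(g_m+c\,d_m)>C$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Lemma \ref{lem:two} below provides a non-increasing function $\Phi$ such that $g+\Phi(y)\le2\E_yG+\E_y\Phi(Y^+)$. Integrating against the stationary lag distribution of the memory-$m$ model gives
\[
g\le2g_m+\E[\Phi(Y+D)-\Phi(Y)]\le2g_m .
\]

\emph{Lower bound.} Let $p>0$ be small, and give all drivers the merging time $\delta=p^2<1/(m+1)$. With probability $1-p$ a driver is \emph{fast}, and has critical gap $\delta$ at every attempt. With probability $p$ he is \emph{hesitant}, and has critical gap $1/p$ at his first attempt and $1$ at all later attempts. Assumption A holds.

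In the exact model, the second identity in \eqref{eq:bal} gives $(e^\delta-1)\E e^Y=\E F\le e$ in stationarity. So a hesitant driver succeeds at his first attempt with probability $\E e^{Y-1/p}\le e^{1-1/p}/p^2$, which vanishes as $p\to0$. By \eqref{eq:FG} and \eqref{eq:EF},
\[
g\ge p\,(e-o(1)).
\]
From any lag, a hesitant driver fails at most $e$ times on average, and a fast driver at most $e^\delta-1$ times. Hence
\[
g_m+d_m\le pe+e^\delta-1=p\,(e+o(1)).
\]
If driver $0$ is hesitant and drivers $1,\dots,m$ are fast, then $D_m=H_0-(m+1)\delta$ with $H_0\ge1$. So
\[
d_m\ge p(1-p)^m\big(1-(m+1)\delta\big)=p\,(1-o(1)).
\]
For $c\in[0,1)$ we conclude that $g_m+c\,d_m\le p\,(e-1+c+o(1))$, which is less than $g$ for small $p$. Taking $c=0$ gives $\liminf_{p\to0}g/g_m\ge e/(e-1)$.
\end{proof}

The remaining lemma compares a driver with a copy of himself whose lag has been raised to a random threshold.

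\begin{lemma}\label{lem:two}
The function $\Phi(y)=\int_0^\infty2e^{-2\theta}\,U(y\vee\theta)\,{\rm d}\theta$ is non-increasing, and
\[
g+\Phi(y)\le2\E_yG+\E_y\Phi(Y^+),\qquad y\ge0 .
\]
\end{lemma}

\begin{proof}
The integral converges because $U(y)=O(1+y)$, and $\Phi$ inherits monotonicity from $U$.

Fix $y$ and $\theta$. We couple services from the lags $y$ and $y\vee\theta$, marking the second with primes. Both use the same $(\Delta,T,S)$. Put $X'=X$ if $X>\theta$, and $X'=\theta+\tau'$ otherwise, with $\tau'$ an independent standard exponential variable. Then $X'\ge X$, and $X'-(y\vee\theta)$ is standard exponential. By \eqref{eq:poisson} and \eqref{eq:FG},
\[
g+U(y\vee\theta)=\E\big[e^S1_{\{X'<T\}}+U(Z'-\Delta)\big].
\]
By \eqref{eq:Ua}, $U(s)\le U(s')+(e^{s'}-e^s)^+$ for all $s,s'\ge0$. Apply this with $s=Z'-\Delta$ and $s'=Y^+\vee\theta=(Z-\Delta)\vee\theta$. Since $e^{s'}\le e^{(Z\vee\theta)-\Delta}+(1-e^{-\Delta})e^\theta$, we obtain
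\begin{equation}\label{eq:theta}
g+U(y\vee\theta)-\E_yU(Y^+\vee\theta)\le e^\theta\,\E\Delta+\E W,
\end{equation}
where $W=e^S1_{\{X'<T\}}+(e^{Z\vee\theta}-e^{Z'})^+$. There are three cases.
\begin{itemize}
\item If $X\ge T$, then $X'\ge T$ and $Z'=Z\vee\theta$, so $W=0$.
\item If $X'<T$, then $Z=Z'=S$, so $W=e^{S\vee\theta}$.
\item If $X<T\le X'$, then $X\le\theta$, $Z=S$ and $Z'\ge\theta$, so $W\le(e^S-e^\theta)^+$.
\end{itemize}
The density of $X'$ at $x$ is $e^{(y\vee\theta)-x}1_{\{x>y\vee\theta\}}$. This is at most $e^\theta1_{\{x>\theta\}}$ times the density of $X$. As $(X,X')$ is independent of $(T,S)$,
\[
\E W\le\E\Big[e^{\theta+(S\vee\theta)}1_{\{\theta<X\}}+(e^S-e^\theta)^+1_{\{\theta\ge X\}};\,X<T\Big].
\]
Integrating \eqref{eq:theta} against $2e^{-2\theta}\,{\rm d}\theta$ therefore yields
\begin{equation}\label{eq:J}
g+\Phi(y)-\E_y\Phi(Y^+)\le2\E\Delta+\E[J(X,S);X<T],
\end{equation}
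with
\[
J(x,s)=\int_0^x2e^{(s\vee\theta)-\theta}\,{\rm d}\theta+\int_x^\infty2e^{-2\theta}(e^s-e^\theta)^+\,{\rm d}\theta .
\]
For $x\ge s$ we have $J(x,s)=2(e^s-1)+2(x-s)=2(x+A(s))$. For $0<x<s$,
\[
\frac{\partial J}{\partial x}(x,s)=2e^{s-x}-2e^{-2x}(e^s-e^x)=2+2(1-e^{-x})(e^{s-x}-1)\ge2 ,
\]
so $J(x,s)\le J(s,s)-2(s-x)=2(x+A(s))$. By \eqref{eq:FG}, the right-hand side of \eqref{eq:J} is thus at most $2\E_yG$.
\end{proof}

\begin{remark}
The inequality $C_1\le C$ can also fail without impatience, if critical gaps are resampled. Take one profile with a fixed merging time $\delta$, whose critical gap at each attempt is $\delta$ or $K\delta$ with equal probabilities, where $K>2$. Then $\E_yF\le2e^\delta$, and \eqref{eq:doeblin} gives $\varepsilon=(1-e^{-\delta})/2$. Iterating \eqref{eq:poisson} shows that, for $y,y'\in[0,(K-1)\delta]$,
\[
U(y)-U(y')=\sum_{n\ge1}(\E_yF_n-\E_{y'}F_n)\le2e^\delta/\varepsilon ,
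\]
uniformly in $K$. For $m=1$ the variable $D$ takes only the values $0$ and $(K-2)\delta$, the latter with positive probability. So \eqref{eq:error} gives $g_1<g$ as soon as $(K-2)\delta>2e^\delta/\varepsilon$.
\end{remark}

\subsection{Exact computation}

For consistent drivers with $L=0$, Lemma \ref{lem:one} and \eqref{eq:EF} give, in arbitrary time units,
\[
\frac qC=\sum_{r=1}^Rp_r\,e^{qT_r}\big(1-e^{-q\Delta_r}\big).
\]
We show that, unless $\mathrm P=\mathrm P^{\#\mathrm P}$, this formula has no extension to general $L$ that can be evaluated exactly in polynomial time.

\begin{theorem}\label{thm3}
Consider models with consistent drivers, specified by the number $R$ of profiles and by rational numbers $p_r$, $e^{q\Delta_r}$ and $e^{qT_r}$ written in binary. The number $q/C$ is rational, and computing it is \#P-hard under polynomial-time Turing reductions. This remains true if the critical gaps take only two distinct values.
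\end{theorem}

\begin{proof}
Set $q=1$. The stationary chain $Y_n=(Y_{n-1}\vee T^{(n)})-\Delta^{(n)}$ has finitely many states, rational transition probabilities and rational values $e^{Y_n}$. So $g=\E(e^T-e^Y)^+$ is rational.

We reduce from counting perfect matchings in a bipartite graph, which is \#P-complete by Valiant's theorem \cite{valiant}. Let the graph have $\nu$ vertices on each side, $\ell\ge1$ edges and $M$ perfect matchings. Label its vertices by the first $2\nu$ primes, and let $b$ be their product. For an edge $f$, let $c_f$ be the product of its two labels. For $s\in\{b-1,b,b+1\}$ define a model with the following profiles:
\begin{itemize}
\item a truck, with probability $1/2$, merging time $\log2$ and critical gap $\log(2bs)$;
\item for each edge $f$ a car, with probability $1/(2\ell)$, merging time $\log c_f$ and critical gap $\log b$.
\end{itemize}
These three models can be written down in polynomial time.

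Put $Q=e^Y\vee b$. After a truck, $e^Y=Q=bs$. A car $f$ changes $e^Y$ to $Q/c_f$, and hence $Q$ to $(Q/c_f)\vee b$. In stationarity, therefore,
\[
Q=b\max\{s/\Pi,1\},
\]
where $\Pi$ is the product of the $c_f$ over the cars since the last truck. There are $k$ such cars with probability $2^{-k-1}$, and their edges are independent and uniform. With $\mu=\ell^{-1}\sum_fc_f^{-1}<1$, stationarity gives $\E e^Y=(bs+\mu\,\E Q)/2$. The mean service time is thus
\[
g(s)=\E[e^T\vee e^Y]-\E e^Y=\frac{bs}2+\frac{(1-\mu)b}2\Big(1+\E(s/\Pi-1)^+\Big).
\]
Only $k\le\log_2s$ contributes to the last expectation, and $\Pi$ divides $b^k$. So $g(s)$ has polynomially many digits.

For a positive integer $\Pi$, the second difference of $s\mapsto(s/\Pi-1)^+$ at $s=b$ is $1/b$ if $\Pi=b$, and $0$ otherwise. By unique factorization, $\Pi=b$ exactly when the cars since the last truck list the edges of a perfect matching in some order. Hence
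\[
g(b+1)-2g(b)+g(b-1)=\frac{1-\mu}2\,\P(\Pi=b)=\frac{(1-\mu)\,\nu!}{2^{\nu+2}\,\ell^\nu}\,M .
\]
Three exact capacities therefore determine $M$.
\end{proof}

\section{Numerical results}\label{sec:num}

The extremal models of Section \ref{sec:cap} have extreme parameters. The first two examples below show that both kinds of error also occur for moderate ones, and the third explains the accuracy reported in \cite{abm}. Times are now in seconds.

\subsection{Example 1} Take consistent drivers with merging time $2$ and critical gap $4$ or $10$, with equal probabilities. Let $q=1/4$, that is, $900$ vehicles per hour. The reuse depth is $2$. In the exact model $Z$ equals $10,8,6,4$ with probabilities $\frac12,\frac14,\frac18,\frac18$. In the memory-$1$ model the lag is $2$ or $8$ with equal probabilities, and $d_1=1$. Lemma \ref{lem:one} and \eqref{eq:EF} give
\begin{align*}
qg&=(1-e^{-1/2})\big(\tfrac12e^{5/2}+\tfrac14e^2+\tfrac18e^{3/2}+\tfrac18e\big)\approx3.478,\\
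qg_1&=\tfrac14\big(2e^{5/2}+e-e^2-2e^{1/2}\big)-\tfrac14\approx3.849 .
\end{align*}
So $C\approx258.8$ and $C_1\approx233.8$ vehicles per hour, an underestimation of $9.7$ percent.

\subsection{Example 2} Let all merging times be $4$, and let $q=(\log3)/4$, about $989$ vehicles per hour. A quarter of the drivers always have critical gap $4$. The others have critical gap $12$ at their first attempt and $4$ afterwards. The reuse depth is $1$. The stationary distribution on the lags $(0,4,8)$ is $(105,1,4)/110$ in the exact model and $(27,0,1)/28$ in the memory-$1$ model. A first attempt then fails with probability $48/55$ and $7/8$, respectively. Since $e^{qS}=3$ and $qd_1=(\log3)/112$,
\[
qg_1=\frac{21}8-\frac{\log3}{112}\approx2.6152\;<\;qg=\frac{144}{55}\approx2.6182\;<\;q(g_1+d_1)=\frac{21}8 .
\]
Thus $\underline C_1<C<C_1$. The lower-bound property fails already at the smallest positive reuse depth.

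\subsection{Example 3} By \eqref{eq:error} and \eqref{eq:Ua}, every model under Assumption A satisfies
\begin{equation}\label{eq:cert}
-d_m\le g_m-g\le\E\int_Y^{Y+D}(e^{qz}-1)\,{\rm d}z ,
\end{equation}
and both bounds involve only the approximate model. In \cite[Example 2]{abm}, time is discarded only if an accepted critical gap above $10$ is followed by a driver of the first profile. As $H$ is stochastically no larger than $T$, this has probability at most $0.05\cdot0.9$. The interval $[Y,Y+D]$ then lies in $[1,3]$ or in $[2,3]$, according as the follower draws critical gap $5$ (probability $0.4$) or $6$ (probability $0.6$). For flows of $250$, $500$, $750$ and $1000$ vehicles per hour, the upper bound in \eqref{eq:cert} is consequently below $0.011$, $0.023$, $0.038$ and $0.055$ seconds. With the values of $C_1$ in \cite[Table 1]{abm}, this shows without simulation that the underestimation is below $0.5$ percent in all eight cases listed there.

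\section{Discussion and concluding remarks}\label{sec:disc}

Under Assumption A, the error caused by limited gap reusability is asymmetric. The worst underestimation grows linearly with the reuse depth, and Theorem \ref{thm1} gives its exact value for any number of remembered predecessors. Overestimation is possible, but never by more than a factor $2$. When a safe design value is needed, $\underline C_1$ can replace $C_1$ at almost no extra cost, and \eqref{eq:cert} bounds the error for the parameters at hand.

We have not determined the best constant in Theorem \ref{thm2}, and we do not know whether it depends on $m$. The sharpness in Theorem \ref{thm1} concerns approximations that remember a fixed number of predecessors, and Theorem \ref{thm3} concerns exact values. Neither excludes accurate approximations of another kind, such as those that round the lag to a grid.

\begin{thebibliography}{9}
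\bibitem{abm} Abhishek, M.~A.~A. Boon and M.~Mandjes. Generalized gap acceptance models for unsignalized intersections. \emph{Mathematical Methods of Operations Research}, 89(3):385--409, 2019. Statements and numbering refer to the February 2018 version, arXiv:1802.04192.
\bibitem{abmn1} Abhishek, M.~A.~A. Boon, M.~Mandjes and R.~N\'u\~nez-Queija. Congestion analysis of unsignalized intersections. arXiv:1802.06858.
\bibitem{abmn2} Abhishek, M.~A.~A. Boon, M.~Mandjes and R.~N\'u\~nez-Queija. Congestion analysis of unsignalized intersections: the impact of impatience and Markov platooning. arXiv:1802.06732.
\bibitem{adams} W.~F. Adams. Road traffic considered as a random series. \emph{Journal of the Institution of Civil Engineers}, 4:121--130, 1936.
\bibitem{cp} E.~A. Catchpole and A.~W. Plank. The capacity of a priority intersection. \emph{Transportation Research B}, 20(6):441--456, 1986.
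\bibitem{hw} D.~Heidemann and H.~Wegmann. Queueing at unsignalized intersections. \emph{Transportation Research B}, 31(3):239--263, 1997.
\bibitem{tanner} J.~C. Tanner. A theoretical analysis of delays at an uncontrolled intersection. \emph{Biometrika}, 49:163--170, 1962.
\bibitem{valiant} L.~G. Valiant. The complexity of computing the permanent. \emph{Theoretical Computer Science}, 8:189--201, 1979.
\bibitem{vandijk} N.~M. van Dijk. Bounds and error bounds for queueing networks. \emph{Annals of Operations Research}, 79:295--319, 1998.
\end{thebibliography}

\end{document}
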